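# Communication-constrained and Memory-constrained Correlation Detection in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding one pair of features with correlation $\rho$ among $p$ otherwise independent features, when the data are spread over machines or arrive in a stream. Dagan and Shamir (2018) determined the communication and memory costs of this problem when $\rho$ is smaller than a high inverse power of $p$. We remove this restriction. If each machine holds $n$ observations, too few to reveal the pair, we prove that every interactive protocol needs $\Omega\big(p^2/((n+p)\rho^2)\big)$ bits. This is tight up to a constant when $n\ge p$, and up to one logarithm otherwise. With $S$ bits of memory and a fixed number of passes, we show that the sample complexity is
$$
\frac1{\rho^2}\Big(1+\frac{p^2}{S+\rho^4S^2}\Big)
$$
up to logarithmic factors. The latter result holds for binary data with any $\rho\le1/2$, and for Gaussian data with $\rho\le c/\log p$. For $\rho$ polynomially larger than $p^{-1/2}$, it is stronger than any bound that the standard reduction to communication can give.

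## 1 Introduction

Finding correlated features is a basic step in learning graphical models, in sparse canonical correlation analysis, and in sparse covariance estimation. In its simplest form, known as the light bulb problem (L. Valiant, 1988), exactly one of the $\binom p2$ pairs has correlation $\rho$. About $\rho^{-2}\log p$ observations suffice to find the pair. However, the natural estimator maintains $\binom p2$ empirical correlations, which are expensive to transmit or store when $p$ is large.

Dagan and Shamir (2018) proved that this quadratic cost is unavoidable for very weak correlations. Some restriction on $\rho$ is necessary, because there are two ways to keep the relevant information. One can keep *a statistic for every pair*, using about $p^2$ bits. One can also keep *the signs of all observations*, using about $p/\rho^2$ bits. The second option is cheaper once $\rho\gg p^{-1/2}$, while the existing lower bounds stop polynomially short of this point. This leaves two questions. Does the quadratic cost persist up to $\rho\asymp p^{-1/2}$? What is the tradeoff between samples and resources for stronger correlations? We answer both.

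For distributed data with $n$ observations per machine, we prove a lower bound of order $p^2/((n+p)\rho^2)$ on the total number of bits. It allows any number of machines and rounds. We also give a protocol that uses $O\big(p\rho^{-2}\log(1+p/n)\big)$ bits. Up to a logarithm, local computation therefore saves nothing over sending raw signs until the local sample size exceeds the dimension.

For streaming data, we determine the whole tradeoff between the sample size $N$ and the memory $S$, up to logarithms, for any fixed number of passes. Until $N$ reaches its unconstrained value, the tradeoff is
$$
NS\approx p^2/\rho^2\quad\text{for } S\le\rho^{-4},\qquad\qquad NS^2\approx p^2/\rho^6\quad\text{for } S\ge\rho^{-4}.
$$
In particular, a nearly optimal sample size requires about $\min\{p^2,p/\rho^2\}$ bits of memory. The proof rests on a general inequality for multi-pass algorithms. It bounds their distinguishing power by truncated *fourth* moments of additive statistics over dyadic parts of the stream.

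### 1.1 Related Works

Shamir (2014) first studied correlation detection under information constraints, in a more restricted setting. The closest work is Dagan and Shamir (2018). For binary and Gaussian data, they obtain $\widetilde\Omega(p^2/(n\rho^2))$ bits of communication and the tradeoff $NS=\widetilde\Omega(p^2/\rho^2)$. These results require $n$, respectively $\rho^{-2}$, to exceed a high power of $p$. Under this requirement the likelihood ratios of different pairs are close to jointly independent. Our argument needs no such independence, and it applies even when the local Gram matrix is singular.

General methods for communication lower bounds include distributed data processing inequalities (Braverman et al., 2016) and bounds based on concentration of the score or likelihood ratio (Barnes et al., 2020; Acharya et al., 2023). Like Braverman et al., we use the product structure of transcripts (Bar-Yossef et al., 2004). Hadar et al. (2019) and Tan and Han (2026) study correlation and sparse covariance estimation when different machines hold different *features*. In our model, each machine sees all features of its own observations.

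Raz (2016) and Garg et al. (2021) prove memory lower bounds for learning parities. Information measures tailored to streams were developed by Braverman et al. (2020, 2024), and Garg et al. (2026) obtain tradeoffs for planted bicliques, sparse means and spiked sparse PCA. To our knowledge, these results do not give the tradeoff above. A separate line of work reduces the running time of the light bulb problem (G. Valiant, 2015).

Our proofs adapt the semigroup argument of Otto and Villani (2000) and the martingale decomposition of Gundy (1968). Recursive halving of a small-space computation is familiar from pseudorandomness (Impagliazzo et al., 1994).

### 1.2 Notation and Organization

Let $[p]=\{1,\dots,p\}$ with $p\ge3$. Let $\mathcal E$ be the set of unordered pairs in $[p]$, and let $M=|\mathcal E|$. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Logarithms are natural. The letters $c,C,c_0,c_1$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. A tilde on $O$, $\Omega$ or $\Theta$ also hides powers of $\log(p/\rho)$.

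Section 2 defines the problem. Sections 3 and 4 treat communication and memory, and Section 5 concludes. Appendix A proves the main results, using lemmas that are proved in Appendix B.

## 2 Preliminaries

We observe independent vectors in $\mathbb R^p$. Their common law is either a null law $P_0$ or one of the alternatives $P_e$, $e\in\mathcal E$. A procedure *detects* if it decides whether the law is $P_0$, with success probability at least $2/3$ under each of these laws. It *identifies* if it outputs $e$ with probability at least $2/3$ under each $P_e$.

In the *distributed model*, an unlimited number of machines hold $n$ observations each and write bits on a common blackboard. The blackboard determines who writes next, when to stop, and the output. The cost $B$ is the largest possible number of written bits.

In the *streaming model*, an algorithm makes $q$ passes over $N$ observations, always in the same order. It retains $S\ge1$ bits between observations. The next state may be any measurable function of the current state, the current observation, the position and the pass. The final state determines the output. Both models allow unlimited computation and free shared randomness.

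We consider two standard families of distributions, with $0<\rho\le1/2$.

**Assumption 2.1 (Gaussian data).** $P_0=\mathcal N(0,I_p)$. For $e=\{i,j\}$, the law $P_e$ is obtained by changing the $(i,j)$ and $(j,i)$ entries of the covariance matrix to $\rho$.

**Assumption 2.2 (Binary data).** $P_0$ is uniform on $\{-1,1\}^p$. For $e=\{i,j\}$, the law $P_e$ has density $1+\rho x_ix_j$ with respect to $P_0$.

Taking signs turns Gaussian data with correlation $\rho$ into binary data with correlation $\frac2\pi\arcsin\rho\asymp\rho$. Hence algorithms for binary data apply to Gaussian data, and lower bounds for Gaussian data apply to binary data. We describe the algorithms for binary data.

## 3 Communication-constrained Correlation Detection

### 3.1 Protocol Design with a Given Local Sample Size

A machine can send an observation, which costs $p$ bits and is weakly informative about every pair. It can also send a *vote* on a pair $\{i,j\}$, defined as the majority of its products $x_ix_j$. One observation is dropped if $n$ is even. A vote costs one bit and has mean zero on an uncorrelated pair. When $n\rho^2\le1$, its mean on the correlated pair is at least $\beta=c\rho\sqrt n$. Algorithm 1 sends observations while many candidate pairs remain, and votes afterwards.

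> **Algorithm 1.**
>
> 1. Start with every pair as a candidate.
> 2. *Screening.* If $n<p$, broadcast $\lceil8\rho^{-2}\log(100p/n)\rceil$ observations. Keep the pairs whose average product is at least $\rho/2$.
> 3. *Voting.* For $r=1,\dots,\lceil2\log p\rceil$, let $\lceil8\beta^{-2}(r+5)\rceil$ unused machines vote on every candidate. Keep the candidates whose average vote is at least $\beta/2$.
> 4. Output a remaining candidate, or report the null if there is none.

**Proposition 3.1.** *Under Assumption 2.1 or 2.2, suppose $n\rho^2\le1$. Algorithm 1 detects and identifies, even if it is aborted after*
$$
C\,\frac{p}{\rho^2}\log\Big(1+\frac pn\Big)
$$
*bits.*

### 3.2 Lower Bound with Arbitrary Interaction

The next theorem shows that no other use of the blackboard is substantially better.

**Theorem 3.2.** *Under Assumption 2.1 or 2.2, suppose $n\rho^2\le c_0/\log p$ and $\exp(-p)\le\rho\le c_0/\log p$, where $c_0$ is a sufficiently small constant. Every protocol that detects or identifies satisfies*
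$$
B\gtrsim\frac{p^2}{(n+p)\rho^2}.
$$

Two cases help to read this result. If $n\ge p$, the lower and upper bounds agree, and the communication complexity is $\Theta(p^2/(n\rho^2))$. If $n<p$, it lies between $cp/\rho^2$ and $Cp\log(1+p/n)/\rho^2$. Some upper bound on $n\rho^2$ is necessary, since one machine can find the pair alone when $n\rho^2\ge C\log p$.

The factor $n+p$ has a geometric source. Consider the map from a machine's data to the vector of its $M$ likelihood ratios. After a mild smoothing, the Jacobian of this map has squared operator norm of order at most $\rho^2(n+p)$ at a typical input. We bound the information in a message by the size of this Jacobian at a noisy copy of the data. The copy is standard Gaussian whatever the protocol does, so a bound at typical inputs is enough.

## 4 Memory-constrained Correlation Detection

### 4.1 Algorithm Design with a Given Memory Budget

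Testing one pair reliably takes $m=\lceil8\rho^{-2}\log(3p^2)\rceil$ observations. With $S$ bits, one can maintain about $S/\log m$ counters. One can instead store $m$ observations of about $S/m$ features, and then test about $(S/m)^2$ pairs. Algorithm 2 takes the better option.

> **Algorithm 2.**
>
> 1. Reserve half of the memory for the output. Divide each pass into epochs of $m$ observations.
> 2. Assign each pair to one epoch, using whichever of the following schemes needs fewer epochs.
>    - *Counting.* An epoch handles $\lfloor S/(2\lceil\log_2(m+1)\rceil)\rfloor$ pairs, with one counter for each.
>    - *Storing* (if $S\ge4m$). Split the features into groups of size $\lfloor S/(4m)\rfloor$, the last possibly smaller. An epoch stores the entries of at most two groups and handles pairs in their union.
> 3. At the end of each epoch, record an assigned pair if its average product is at least $\rho/2$.
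> 4. Output the last recorded pair, or report the null if there is none.

**Proposition 4.1.** *Under Assumption 2.1 or 2.2, suppose $S\ge C\log(p/\rho)$. Algorithm 2 detects and identifies in $q$ passes with*
$$
N\lesssim\frac{\log p}{\rho^2}\left(1+\frac{p^2}{qS/\log(p/\rho)+q\rho^4S^2/\log^2p}\right).
$$

### 4.2 Lower Bound with Multiple Passes

We now state our main result.

**Theorem 4.2.** *Suppose that Assumption 2.2 holds, or that Assumption 2.1 holds with $\rho\le c_0/\log p$. Every $q$-pass algorithm with $S$ bits of memory that detects or identifies satisfies*
$$
N\gtrsim\frac1{\rho^2}\left(1+\frac{p^2}{qS\log^2p+\rho^4q^2S^2\log^7p}\right).
$$

Let $N^*(S,q)$ be the least sample size that allows detection. The following statements also hold for identification.

**Corollary 4.3.** *Under the conditions of Theorem 4.2, suppose $S\ge C\log(p/\rho)$.*

1. *For fixed $q$, we have $N^*(S,q)=\widetilde\Theta\big(\rho^{-2}\{1+p^2/(S+\rho^4S^2)\}\big)$.*
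2. *For fixed $q$, the memory necessary and sufficient for $N=\widetilde O(\rho^{-2})$ is $\widetilde\Theta(\min\{p^2,p/\rho^2\})$.*
3. *If $\rho\le p^{-1/2}$, then $N^*(S,q)=\widetilde\Theta\big(\rho^{-2}\{1+p^2/(qS)\}\big)$ uniformly over all $q$.*

Thus, up to logarithms, counting is optimal for $S\le\rho^{-4}$ and storing is optimal for $S\ge\rho^{-4}$. The quadratic memory requirement persists up to $\rho\approx p^{-1/2}$ and no further. Each $P_e$ is a Gaussian graphical model or an Ising model with one edge, so the lower bounds also apply to structure learning in these models.

Theorem 4.2 cannot be derived by the standard reduction to communication. That reduction gives each machine $n$ consecutive observations and passes the memory along, at a cost of about $qSN/n$ bits. However, $pm$ bits always suffice in the distributed model, and $O(\log p)$ bits suffice once $n\ge m$. The reduction can therefore give at most $qSN=\widetilde\Omega(p/\rho^4)$. For example, take $q=1$, $\rho=p^{-1/4}$ and $S=p$. The reduction gives $N=\widetilde\Omega(p)$, whereas the true sample complexity is $\widetilde\Theta(p^{3/2})$.

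The reason for this gap is that a blackboard accumulates weak evidence about many pairs, while a streaming algorithm must overwrite it. Our proof accounts for this by merging adjacent parts of the stream and discarding the states between them. The additive part of the likelihood ratio is bounded afresh at each scale. Only the error of this additive approximation is carried to the next scale, and for weak evidence its cost is of fourth order.

## 5 Conclusion

We have determined the communication and memory costs of finding a correlated pair, up to logarithmic factors, without requiring the correlation to be polynomially small. The communication cost changes form at $n\approx p$, and the memory tradeoff changes form at $S\approx\rho^{-4}$.

Besides logarithmic factors, three points remain open. The bounds for many passes can differ by a factor of up to $q$ when $qS>\rho^{-4}$. Theorem 3.2 does not cover $n\rho^2$ between $c_0/\log p$ and $C\log p$. Finally, correlations above $c_0/\log p$ are covered only for binary streams.

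# Appendix

## A Proof of Theorems, Propositions, and Corollaries

For a given procedure, let $Q_0$ and $Q_e$ be the laws of its output under $P_0$ and $P_e$. Define
$$
\mathrm{Adv}=\frac1M\sum_{e\in\mathcal E}\mathrm{TV}(Q_e,Q_0).
$$
Detection implies $\mathrm{Adv}\ge1/3$. Identification implies $\mathrm{Adv}\ge2/3-1/M\ge1/3$. By convexity of total variation, some fixing of the random bits preserves this inequality. In the lower bounds we therefore consider deterministic procedures with $\mathrm{Adv}\ge1/3$, and all expectations there are under the null.

We also use the following fact. Suppose that $\Pi$ takes at most $2^b$ values, with $b\ge1$, and let $\iota(\pi)=-\log\mathbb P(\Pi=\pi)$. Then $\mathbb P(\iota(\Pi)>b+x)\le\exp(-x)$ for $x\ge0$, so
$$
\mathbb E\,\iota(\Pi)^4\lesssim b^4. \tag{1}
$$

### A.1 Proof of Proposition 3.1

For an uncorrelated pair, the products $x_ix_j$ are independent uniform signs. For the correlated pair, they have mean $\rho$. The expected majority of $2k+1\le n$ independent signs with mean $z$ has derivative
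$$
(2k+1)\binom{2k}{k}4^{-k}(1-z^2)^k
$$
in $z$. This is at least $c\sqrt{2k+1}$ for $0\le z\le\rho$, which justifies the choice of $\beta$.

By Hoeffding's inequality, screening misclassifies a given pair with probability at most $n/(100p)$. Voting stage $r$ does so with probability at most $\exp(-r-5)$. Hence the correlated pair is lost with probability at most $0.02$, and some uncorrelated pair survives the last stage with probability at most $0.01$.

The expected number of uncorrelated candidates entering stage $r$ is at most $p\min\{n,p\}\exp(-r+1)$. The expected cost of voting is therefore
$$
O\Big(\frac{p\min\{n,p\}+\log^2p}{n\rho^2}\Big)=O\Big(\frac p{\rho^2}\min\Big\{1,\frac pn\Big\}\Big).
$$
Screening occurs only for $n<p$ and costs $O(p\rho^{-2}\log(100p/n))$ bits. Both costs are $O(p\rho^{-2}\log(1+p/n))$. Aborting at ten times this bound adds at most $0.1$ to the error probability. ∎

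### A.2 Proof of Theorem 3.2

It suffices to treat Gaussian data. We call an $n\times p$ data matrix a *block*. For $e=\{i,j\}$, the likelihood ratio of a block under $P_e$ against $P_0$ depends only on its columns $i$ and $j$. We denote it by $L(u,v)$, where $u,v\in\mathbb R^n$ are these columns.

The proof uses three lemmas. The first replaces $L$ by a bounded function with a controlled gradient.

**Lemma A.1.** *Suppose $n\rho^2\le c_1/\log p$ and $\rho\le c_1/\log p$ for a sufficiently small constant $c_1$. Let $u,v$ be independent $\mathcal N(0,I_n)$ vectors. There is a smooth symmetric function $\xi:\mathbb R^n\times\mathbb R^n\to[-\frac12,\frac12]$ with bounded derivatives such that:*

*(a) $\mathbb E\,\xi(u_0,v)=0$ for every $u_0$;*

*(b) for every $u_0$ and every unit vector $z$, the variable $\langle z,\nabla_u\xi(u_0,v)\rangle$ has mean zero and sub-Gaussian norm at most $C\rho$;*

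*(c) $\mathbb E|1+\xi(u,v)-L(u,v)|\le n\rho^2p^{-4}$.*

Write $\xi_e$ for $\xi$ applied to the two columns of a block indexed by $e$. Let $\widetilde P_e$ be the law of a block with density $1+\xi_e$ with respect to the null. By (c), replacing the true alternative by $\widetilde P_e$ on $K$ blocks costs at most $Kn\rho^2p^{-4}/2$ in total variation.

For a standard Gaussian vector or matrix $X$, define its *noisy copy*
$$
X'=UX+\sqrt{1-U^2}\,G,
$$
where $U$ is uniform on $(0,1)$, $G$ is standard Gaussian, and $U$, $G$ and the data are independent. The noisy copy is again standard Gaussian.

**Lemma A.2.** *Let $(Y,Z)$ be a standard Gaussian vector, where $Y$ may be absent. Let $g$ be smooth and bounded with bounded derivatives, and suppose $\mathbb Eg(y,Z)=0$ for all $y$. For every event $R$ of positive probability determined by $(Y,Z)$,*
$$
\big(\mathbb E[g(Y,Z)\mid R]\big)^2\le2\log\frac1{\mathbb P(R)}\;\mathbb E\big[\|\nabla_zg(Y,Z')\|^2\mid R\big].
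$$

Now let $X$ be a $t\times p$ matrix formed by stacking one or more blocks $X^{(k)}$. Denote its columns by $X_1,\dots,X_p$, and set $g_e(X)=\sum_k\xi_e(X^{(k)})$. For $d\in[p]$, define
$$
\Gamma_d(X)=\max_{j\in[p]}\ \max_w\Big\|\sum_{i\ne j}w_i\nabla_{X_j}g_{\{i,j\}}(X)\Big\|^2,
$$
where $w$ ranges over unit vectors with at most $d$ nonzero entries.

**Lemma A.3.** *If $X$ is standard Gaussian and $x\ge0$, then with probability at least $1-\exp(-x)$,*
$$
\Gamma_d(X)\le C\rho^2\big(t+d\log(3p/d)+x\big).
$$

We record a consequence of Lemma A.2. For $H\subseteq[p]$, let $X^H$ take its columns in $H$ from $X$ and its other columns from $X'$. This matrix is standard Gaussian for every fixed $H$. Suppose that $F\subseteq\mathcal E$ contains no pair inside $H$, and that each $j\notin H$ belongs to at most $d$ pairs of $F$. Then
$$
\sum_{e\in F}\big(\mathbb E[g_e(X)\mid X\in R]\big)^2\le4\log\frac1{\mathbb P(X\in R)}\;\mathbb E\big[\Gamma_d(X^H)\mid X\in R\big]. \tag{2}
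$$
To see this, apply Lemma A.2 to $g=\sum_{e\in F}w_eg_e$ with $\|w\|=1$, taking $Y$ to be the columns in $H$. The mean-zero condition follows from Lemma A.1(a). The squared gradient in the other columns is at most $\Gamma_d\sum_j\sum_{e\ni j}w_e^2=2\Gamma_d$. Maximizing over $w$ gives (2).

We turn to the theorem. Along every path of the protocol, relabel the machines in the order in which they first write. Since the machines have independent and identically distributed data, this preserves the law of the transcript under every hypothesis. We may thus assume that there are exactly $B$ machines, holding blocks $X^{(1)},\dots,X^{(B)}$.

Let $\Pi$ be the transcript. The event $\{\Pi=\pi\}$ is a product set $\prod_kR_k(\pi)$. Consequently, the likelihood ratio of $\Pi$ under $\widetilde P_e$ is $\prod_k(1+\ell_{k,e})$, where
$$
\ell_{k,e}=\mathbb E[\xi_e(X^{(k)})\mid\Pi].
$$
These variables have mean zero and are at least $-1/2$. Since $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, the relative entropy of the null transcript law with respect to the alternative one is at most $\sum_k\mathbb E\ell_{k,e}^2$.

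Apply (2) to each machine with $H=\emptyset$, $F=\mathcal E$ and $d=p$. Let $\Gamma^*$ be the maximum of $\Gamma_p$ over the $B$ noisy copies. Because $-\sum_k\log\mathbb P(X^{(k)}\in R_k(\pi))=\iota(\pi)$, we obtain
$$
\sum_{k,e}\mathbb E\ell_{k,e}^2\le4\,\mathbb E[\iota(\Pi)\Gamma^*]\lesssim B\rho^2(n+p+\log B).
$$
The last step uses Cauchy–Schwarz, (1), and Lemma A.3 with a union bound. Pinsker's and Jensen's inequalities now give
$$
\mathrm{Adv}\le\frac{Bn\rho^2}{p^4}+C\sqrt{\frac{B\rho^2(n+p+\log B)}{p^2}}.
$$
Suppose $B\le cp^2/((n+p)\rho^2)$. Then $\log B\le\log(p/\rho^2)\le3p$, and the right side is below $1/3$ for small $c$. This is a contradiction. ∎

### A.3 Proof of Proposition 4.1

Each pair is tested once. By Hoeffding's inequality, its test errs with probability at most $\exp(-m\rho^2/8)\le1/(3p^2)$. A union bound proves correctness, and it is unaffected by the reuse of observations across passes.

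Both schemes use at most $S/2$ bits of working memory. Counting needs $O(1+p^2\log m/S)$ epochs. Storing needs $O(1+p^2m^2/S^2)$ epochs when $S\ge4m$. When $S<4m$, this second bound is met by counting, which never needs more than $p^2$ epochs. Finally, $T$ epochs fit into $q$ passes over $m\lceil T/q\rceil$ observations. Substituting $m\asymp\rho^{-2}\log p$ proves the claim. ∎

### A.4 Proof of Theorem 4.2

Suppose that the stream consists of $K=2^h$ blocks, with $h\ge1$. The *dyadic intervals* are the nodes of the complete binary tree whose leaves are these blocks. For an interval $J$, let $X_J$ be its data. Let $\mathrm{in}_J^r$ and $\mathrm{out}_J^r$ be the memory states on entering and leaving $J$ in pass $r$, and set
$$
\Pi_J=(\mathrm{in}_J^1,\mathrm{out}_J^1,\dots,\mathrm{in}_J^q,\mathrm{out}_J^q).
$$
This variable takes at most $2^b$ values with $b=2qS$, regardless of the length of $J$.

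Let $\mathcal G_J^r$ be the $\sigma$-field generated by the entries of $\Pi_J$ up to and including $\mathrm{in}_J^r$. Call a random variable *$J$-admissible* if it equals $\sum_{r=1}^qd_r$, where $d_r$ is a function of the entries up to $\mathrm{out}_J^r$ and $\mathbb E[d_r\mid\mathcal G_J^r]=0$. Admissible variables have mean zero and form a linear space.

The first lemma collects the consequences of the product structure.

**Lemma A.4.** *Let $J$ be a dyadic interval, with children $J_1,J_2$ if it is not a leaf.*

*(a) Given $\Pi_J=\pi$, the law of $X_J$ is the null law conditioned on a set of probability at least $\mathbb P(\Pi_J=\pi)$.*

*(b) If $f(X_J)$ is bounded with mean zero, then $\mathbb E[f(X_J)\mid\Pi_J]$ is $J$-admissible.*

*(c) For bounded $f_1,f_2$,*
$$
\mathbb E[f_1(X_{J_1})f_2(X_{J_2})\mid\Pi_{J_1},\Pi_{J_2}]=\mathbb E[f_1(X_{J_1})\mid\Pi_{J_1}]\;\mathbb E[f_2(X_{J_2})\mid\Pi_{J_2}].
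$$

*(d) If $Z_1$ is $J_1$-admissible and $Z_2$ is $J_2$-admissible, then $\mathbb EZ_1Z_2=0$.*

The second lemma reduces the analysis to additive statistics. It holds for any null law with independent blocks. Define
$$
\varepsilon=\frac1{100h},\qquad\psi(z)=\min\{z^2,z^4/\varepsilon^2\}.
$$

**Lemma A.5.** *Suppose that an alternative has density $\prod_{k=1}^K(1+\xi_k)$, where $\xi_k$ is a function of block $k$ with $\mathbb E\xi_k=0$ and $|\xi_k|\le1/2$. Set $\ell_J=\mathbb E[\sum_{k\in J}\xi_k\mid\Pi_J]$. The total variation distance between the laws of the final state under the null and the alternative is at most*
$$
\varepsilon+C\Big(\frac1\varepsilon\sum_{J\ \mathrm{dyadic}}\mathbb E\psi(\ell_J)\Big)^{1/2}.
$$

The third lemma bounds these additive statistics jointly over all pairs.

**Lemma A.6.** *For Gaussian data under the conditions of Lemma A.1, let $J$ contain $t$ observations, and set $\ell_{J,e}=\mathbb E[g_e(X_J)\mid\Pi_J]$. Then*
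$$
\sum_{e\in\mathcal E}\mathbb E\psi(\ell_{J,e})\lesssim\rho^2tb+\frac{\rho^4b^2\log^3p}{\varepsilon^2}.
$$

We now prove the theorem. Since $\mathrm{KL}(P_e\|P_0)\lesssim\rho^2$, Pinsker's inequality gives $N\rho^2\gtrsim1$. It remains to show that
$$
p^2\lesssim N\rho^2\big(b\log^2p+\rho^4b^2\log^7p\big). \tag{3}
$$
We may assume $N\rho^2\le p^2$, since otherwise (3) is immediate.

**Case 1: Gaussian data with $\rho\le c_1/\log p$.** Take blocks of size $n=\lfloor c_1/(\rho^2\log p)\rfloor\ge1$. Let $K\ge2$ be the smallest power of two with $Kn\ge N$, and pad the stream with observations that the algorithm ignores. Then $Kn\le2\max\{N,n\}$, which implies
$$
Kn\lesssim N,\qquad K\lesssim N\rho^2\log p,\qquad h\lesssim\log p.
$$
Replacing each alternative by $\widetilde P_e$ costs at most $Kn\rho^2p^{-4}/2\le p^{-2}\le1/9$. Apply Lemma A.5 for each $e$ and average. Since $\mathrm{Adv}\ge1/3$ and $\varepsilon\le1/100$, Jensen's inequality gives
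$$
p^2\lesssim h\sum_J\sum_e\mathbb E\psi(\ell_{J,e}). \tag{4}
$$
There are fewer than $2K$ dyadic intervals, and their numbers of observations sum to $(h+1)Kn$. Lemma A.6 therefore yields
$$
p^2\lesssim h^2\rho^2Knb+h^3K\rho^4b^2\log^3p,
$$
which proves (3). By taking signs, this also covers binary data with $\rho\le c_1/(2\log p)$.

**Case 2: binary data with $c_1/(2\log p)<\rho\le1/2$.** Use single observations as blocks, with $\xi_e(x)=\rho x_ix_j$, and pad to a power of two with $2\le K\le2N$. Again $h\lesssim\log p$, and Lemma A.5 gives (4).

Let $J$ contain $t$ observations, and let $g=\sum_ew_e\sum_{k\in J}\xi_e(x^{(k)})$ with $\|w\|=1$. This is a centered quadratic form in independent signs. Its matrix has Frobenius norm at most $\rho\sqrt t$ and operator norm at most $\rho$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$
\mathbb P\big(|g|>C\rho(\sqrt{tx}+x)\big)\le2\exp(-x).
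$$
Conditioning on $\Pi_J=\pi$ multiplies this probability by at most $\exp(\iota(\pi))$. Integrating the tail and maximizing over $w$, we get
$$
\sum_e\ell_{J,e}^2\lesssim\rho^2\big(t(1+\iota)+(1+\iota)^2\big).
$$
By (1), the expectation is $O(\rho^2(tb+b^2))$. As $\psi(z)\le z^2$, inequality (4) gives $p^2\lesssim N\rho^2(h^2b+hb^2)$. In the present case $h\lesssim\rho^4\log^5p$, so (3) follows. ∎

### A.5 Proof of Corollary 4.3

Part 1 follows by comparing Proposition 4.1 with Theorem 4.2. For part 2, the condition $S+\rho^4S^2=\widetilde\Omega(p^2)$ is equivalent to $S=\widetilde\Omega(\min\{p^2,p/\rho^2\})$. For part 3, if $qS\le p^2$, then $\rho^4q^2S^2\le qS$ and the two bounds match. If $qS>p^2$, both are $\widetilde\Theta(\rho^{-2})$. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma A.1

A direct calculation gives
$$
\log L(u,v)=-\frac n2\log(1-\rho^2)+\frac{2\rho\langle u,v\rangle-\rho^2(\|u\|^2+\|v\|^2)}{2(1-\rho^2)}.
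$$
Moreover, $\mathbb E_uL=\mathbb E_vL=1$ and $\mathbb EL^2=(1-\rho^2)^{-n}\le2$.

Fix a smooth function $\theta:\mathbb R\to[-\frac18,\frac18]$ with bounded derivative such that $\theta(z)=\exp(z)-1$ for $|z|\le1/20$. Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Define
$$
\zeta(u,v)=\theta(\log L(u,v))\,\omega(\rho^2\|u\|^2)\,\omega(\rho^2\|v\|^2).
$$
Let $\mathcal Pf=f-\mathbb E_uf-\mathbb E_vf+\mathbb E_{u,v}f$, and set $\xi=\mathcal P\zeta$. The function $\zeta$ is smooth, symmetric and compactly supported. Hence $\xi$ has the stated regularity, is bounded by $1/2$, and satisfies (a).

On the support of $\zeta$ we have $\rho\|u\|\le\sqrt2$. Also, $\nabla_u\log L=(\rho v-\rho^2u)/(1-\rho^2)$. For every unit vector $z$, it follows that
$$
|\langle z,\nabla_u\zeta(u,v)\rangle|\le C\rho\,(1+|\langle z,v\rangle|).
$$
Since $\nabla_u\xi=\nabla_u\zeta-\mathbb E_v\nabla_u\zeta$, this proves (b).

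For (c), let $A$ be the event that $\rho|\langle u,v\rangle|$, $\rho^2\|u\|^2$ and $\rho^2\|v\|^2$ are all at most $1/100$. If $c_1$ is small, then $\zeta=L-1$ on $A$. Bernstein's inequality gives $\mathbb P(A^c)\le C\exp(-c\nu)$, where $\nu=\min\{1/(n\rho^2),1/\rho\}$.

The operator $\mathcal P$ fixes $L-1$ and has norm at most four on $L^1$. By Cauchy–Schwarz,
$$
\mathbb E|1+\xi-L|\le4\,\mathbb E[(L+2)\mathbf 1_{A^c}]\le C\exp(-c\nu/2)\le C'\nu^{-2}\exp(-c\nu/4).
$$
We have $\nu^{-2}\le n\rho^2$ and $\nu\ge(\log p)/c_1$. This proves (c) for sufficiently small $c_1$. ∎

### B.2 Proof of Lemma A.2

First suppose that $Y$ is absent. Let $\gamma$ be the standard Gaussian measure, and let $f_s$ be the Ornstein–Uhlenbeck evolution of $f_0=\mathbf 1_R/\gamma(R)$. Thus $f_s$ is the density, with respect to $\gamma$, of $\mathrm e^{-s}Z+\sqrt{1-\mathrm e^{-2s}}\,G$ given $R$. Set
$$
H(s)=\int f_s\log f_s\,d\gamma,\qquad I(s)=\int\frac{\|\nabla f_s\|^2}{f_s}\,d\gamma.
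$$
We use the standard facts $H'(s)=-I(s)$ and $H(s)\le\mathrm e^{-2s}H(0)$ (Bakry et al., 2014, Chapter 5). Integration by parts gives
$$
\int_0^\infty\mathrm e^sI(s)\,ds=H(0)+\int_0^\infty\mathrm e^sH(s)\,ds\le2H(0)=2\log\frac1{\gamma(R)}.
$$
Since $\int g\,d\gamma=0$ and $\frac d{ds}\int gf_s\,d\gamma=-\int\langle\nabla g,\nabla f_s\rangle\,d\gamma$, two applications of Cauchy–Schwarz yield
$$
\begin{aligned}
\Big(\int gf_0\,d\gamma\Big)^2
&\le\left(\int_0^\infty\Big(I(s)\int\|\nabla g\|^2f_s\,d\gamma\Big)^{1/2}ds\right)^2\\
&\le2\log\frac1{\gamma(R)}\int_0^\infty\mathrm e^{-s}\int\|\nabla g\|^2f_s\,d\gamma\,ds.
\end{aligned}
$$
With $U=\mathrm e^{-s}$, the last double integral equals $\mathbb E[\|\nabla g(Z')\|^2\mid R]$.

In general, apply this result to $g(y,\cdot)$ and the section $R_y$. Then average over the law of $Y$ given $R$, using Cauchy–Schwarz. That law has density $\gamma(R_y)/\mathbb P(R)$ with respect to the law of $Y$. Hence Jensen's inequality gives
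$$
\mathbb E\Big[\log\frac1{\gamma(R_Y)}\Bigm|R\Big]\le\log\mathbb E\Big[\frac1{\gamma(R_Y)}\Bigm|R\Big]\le\log\frac1{\mathbb P(R)},
$$
which completes the proof. ∎

### B.3 Proof of Lemma A.3

Fix $j$, a unit vector $w$, and a unit vector $z\in\mathbb R^t$ with block components $z^{(k)}$. Then
$$
\Big\langle z,\sum_{i\ne j}w_i\nabla_{X_j}g_{\{i,j\}}(X)\Big\rangle=\sum_{i\ne j}\sum_kw_i\big\langle z^{(k)},\nabla_u\xi(X_j^{(k)},X_i^{(k)})\big\rangle.
$$
Given $X_j$, the summands are independent and centered. By Lemma A.1(b), their squared sub-Gaussian norms sum to at most $C\rho^2$. The sum therefore exceeds $C\rho\sqrt y$ with probability at most $\exp(-y)$.

For a fixed support of $w$, take $1/4$-nets of the two unit spheres, of sizes at most $9^d$ and $9^t$. The maximum of a bilinear form over the spheres is at most twice its maximum over the nets. There are $p$ choices of $j$ and at most $(3p/d)^d$ supports. Since $\log p\le d\log(3p/d)$, a union bound proves the lemma. ∎

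### B.4 Proof of Lemma A.4

Partition the stream into consecutive intervals, and list the states at their boundaries in the order in which the algorithm produces them. Fixing an initial segment of this list imposes constraints of the following form: in pass $r$, the data of interval $I$ take a given entry state to a given exit state. Each constraint involves only one interval.

Consequently, given an initial segment, the intervals are independent. The law of $X_I$ is the null law conditioned on the constraints from its completed entry and exit pairs. This law depends only on those pairs. By the tower property, it is also the conditional law given any part of the initial segment that includes them.

Apply this to the partition formed by $J$ and the parts before and after it. This proves (a), because the event $\{\Pi_J=\pi\}$ implies the constraints on $X_J$.

For (b), let $Z_r$ be the conditional mean of $f(X_J)$ given the first $r$ entry and exit pairs. Revealing the next entry state does not change the conditional law of $X_J$. Hence $\mathbb E[Z_r\mid\mathcal G_J^r]=Z_{r-1}$, with $Z_0=0$, and we take $d_r=Z_r-Z_{r-1}$.

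Now refine the partition by splitting $J$ into $J_1$ and $J_2$. Conditional independence gives (c). For (d), order the $2q$ increments of $Z_1$ and $Z_2$ by the times of their exit states. Given all earlier boundary states, the data of the current interval have the same law as they do given that interval's own earlier states. Each increment thus has conditional mean zero given all earlier increments. Distinct increments are orthogonal, which proves (d). ∎

### B.5 Proof of Lemma A.5

Set $\kappa_J=\varepsilon^{-1}\mathbb E\psi(\ell_J)$ and
$$
\Lambda_J=\mathbb E\Big[\prod_{k\in J}(1+\xi_k)\Bigm|\Pi_J\Big]>0.
$$
By Lemma A.4(b), both $\ell_J$ and $\Lambda_J-1$ are $J$-admissible. We use subscripts $1$ and $2$ for the children of $J$. Since $\Pi_J$ is a function of $(\Pi_{J_1},\Pi_{J_2})$, Lemma A.4(c) gives
$$
\Lambda_J=\mathbb E[\Lambda_1\Lambda_2\mid\Pi_J],\qquad\ell_J=\mathbb E[\ell_1+\ell_2\mid\Pi_J]. \tag{5}
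$$
We first replace $\ell_J$ by a bounded admissible variable. We then compare the resulting density with $\Lambda_J$ by a recursion, and finally solve the recursion.

**Step 1: truncation.** We construct a $J$-admissible variable $\tilde\ell_J$ such that
$$
|\tilde\ell_J|\le2\varepsilon,\qquad\mathbb E|\ell_J-\tilde\ell_J|\lesssim\kappa_J,\qquad\mathbb E\tilde\ell_J^4\lesssim\varepsilon^3\kappa_J. \tag{6}
$$
The construction follows Gundy's decomposition. Write $\ell_J=\sum_{r=1}^qd_r$ as in the definition of admissibility, with partial sums $Z_r$. Let $\tau$ be the first $r$ with $|Z_r|>\varepsilon$. Since $\{\tau\ge r\}\in\mathcal G_J^r$,
$$
a_r:=\mathbb E[d_r\mathbf 1\{\tau=r\}\mid\mathcal G_J^r]=-\mathbb E[d_r\mathbf 1\{\tau>r\}\mid\mathcal G_J^r].
$$
Let $\sigma$ be the first $r$ with $\sum_{s\le r}|a_s|>\varepsilon$. Each of $\tau$ and $\sigma$ is infinite if no such $r$ exists. Define
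$$
\tilde\ell_J=\sum_{r=1}^q\mathbf 1\{\sigma>r\}\big(d_r\mathbf 1\{\tau>r\}+a_r\big)=Z_{\min\{\tau-1,\sigma-1,q\}}+\sum_{r\le\min\{\sigma-1,q\}}a_r.
$$
This variable is admissible because $\{\sigma>r\}\in\mathcal G_J^r$. Each of the two terms on the right is at most $\varepsilon$ in absolute value.

Let $\alpha=\mathbb E[|\ell_J|\mathbf 1\{\tau\le q\}]$. The martingale property gives $\mathbb E[|Z_\tau|\mathbf 1\{\tau\le q\}]\le\alpha$. Therefore
$$
\varepsilon\,\mathbb P(\tau\le q)\le\alpha,\qquad\mathbb E\sum_r|a_r|\le\mathbb E[|d_\tau|\mathbf 1\{\tau\le q\}]\le2\alpha.
$$
The first inequality implies $\alpha\le\mathbb E(|\ell_J|-\varepsilon/2)_++\alpha/2$. As $(|z|-\varepsilon/2)_+\le8\psi(z)/\varepsilon$, we get $\alpha\le16\kappa_J$.

On $\{\tau\le q\}$, we have $|\ell_J-\tilde\ell_J|\le|\ell_J|+2\varepsilon$. On $\{\tau=\infty\}$, we have $|\ell_J-\tilde\ell_J|\le3\sum_r|a_r|$, whether or not $\sigma$ is finite. Hence $\mathbb E|\ell_J-\tilde\ell_J|\le9\alpha$, which is the second claim in (6).

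Finally, the function $z\mapsto\min\{|z|,2\varepsilon\}^4$ is $32\varepsilon^3$-Lipschitz and is bounded by $4\varepsilon^2\psi(z)$. Comparing its values at $\tilde\ell_J$ and $\ell_J$ gives the third claim.

**Step 2: the recursion.** For $x,y>0$, let $D(x,y)=x\log(x/y)-x+y$. This function is nonnegative and jointly convex, and $D(x,y)\le(x-y)^2/y$. Define
$$
\lambda_J=1+\tilde\ell_J,\qquad\Phi_J=\mathbb E\,D(\lambda_J,\Lambda_J).
$$
At a leaf, $\Lambda_J=1+\ell_J\in[\frac12,\frac32]$. Thus $\Phi_J\le2\,\mathbb E|\ell_J-\tilde\ell_J|\lesssim\kappa_J$.

At an internal node, we use the identity
$$
D(\lambda_1\lambda_2,\Lambda_1\Lambda_2)=\lambda_2D(\lambda_1,\Lambda_1)+\lambda_1D(\lambda_2,\Lambda_2)+(\Lambda_1-\lambda_1)(\Lambda_2-\lambda_2).
$$
The last term has mean zero by Lemma A.4(d). Set $\mu=\mathbb E[\lambda_1\lambda_2\mid\Pi_J]$. Joint convexity and (5) give
$$
\mathbb E\,D(\mu,\Lambda_J)\le(1+2\varepsilon)(\Phi_1+\Phi_2). \tag{7}
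$$

We next replace $\mu$ by $\lambda_J$. Note that $|\mu-1|\le5\varepsilon$ and $|\lambda_J-\mu|\le7\varepsilon$. With $z=\log(\mu/\Lambda_J)$, we have
$$
D(\lambda_J,\Lambda_J)=D(\mu,\Lambda_J)+D(\lambda_J,\mu)+(\lambda_J-\mu)z.
$$
Since $z-1+\mathrm e^{-z}\ge\mathrm e^{-1}\min\{z^2,|z|\}$ and $\mu\ge0.95$,
$$
D(\mu,\Lambda_J)=\mu(z-1+\mathrm e^{-z})\ge\tfrac13\min\{z^2,|z|\}.
$$
Considering $|z|\ge1$ and $|z|<1$ separately shows that
$$
|(\lambda_J-\mu)z|\le7\varepsilon\min\{z^2,|z|\}+(\lambda_J-\mu)^2/\varepsilon.
$$
Together with $D(\lambda_J,\mu)\le(\lambda_J-\mu)^2/\varepsilon$, these bounds give
$$
D(\lambda_J,\Lambda_J)\le(1+21\varepsilon)D(\mu,\Lambda_J)+2(\lambda_J-\mu)^2/\varepsilon. \tag{8}
$$

To bound the last term, write
$$
\lambda_J-\mu=\Delta-\mathbb E[\tilde\ell_1\tilde\ell_2\mid\Pi_J],\qquad\Delta=\tilde\ell_J-\mathbb E[\tilde\ell_1+\tilde\ell_2\mid\Pi_J].
$$
By (5) and (6), we have $|\Delta|\le6\varepsilon$ and $\mathbb E|\Delta|\lesssim\kappa_J+\kappa_1+\kappa_2$. Also, (6) gives $\mathbb E\tilde\ell_1^2\tilde\ell_2^2\lesssim\varepsilon^3(\kappa_1+\kappa_2)$. Hence $\mathbb E(\lambda_J-\mu)^2\lesssim\varepsilon(\kappa_J+\kappa_1+\kappa_2)$. Combining this with (7) and (8), we obtain
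$$
\Phi_J\le(1+24\varepsilon)(\Phi_1+\Phi_2)+C(\kappa_J+\kappa_1+\kappa_2). \tag{9}
$$

**Step 3: conclusion.** The tree has height $h$, and $(1+24\varepsilon)^h\le2$. Iterating (9) gives $\Phi_{\rm root}\lesssim\sum_J\kappa_J$.

Both $\lambda_{\rm root}$ and $\Lambda_{\rm root}$ are probability densities with respect to the null law of $\Pi_{\rm root}$, and $\Phi_{\rm root}$ is the relative entropy between them. The first defines a law within total variation $\varepsilon$ of the null. The second defines the law under the alternative. Since $\Pi_{\rm root}$ contains the final state, Pinsker's inequality and the triangle inequality finish the proof. ∎

### B.6 Proof of Lemma A.6

Write $X=X_J$, $\Pi=\Pi_J$ and $\ell_e=\ell_{J,e}$. Define
$$
W=\max_{d\in[p]}\ \max_{|H|\le d}\ \frac{\Gamma_d(X^H)}{\rho^2(t+d\log p)}.
$$
For each $d$, there are at most $(p+1)^d$ choices of $H$, and each $X^H$ is standard Gaussian. Apply Lemma A.3 with $x+d\log(p+1)+d$ in place of $x$, and take a union bound. This gives $\mathbb P(W>C(1+x))\le\exp(-x)$, so $\mathbb EW^4\lesssim1$. By (1), the variable $V=\iota(\Pi)\,\mathbb E[W\mid\Pi]$ satisfies
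$$
\mathbb EV^2\lesssim b^2. \tag{10}
$$

Fix a value of $\Pi$ and any set $F$ of $r\ge1$ pairs, viewed as a graph. Let $d=\lceil\sqrt{2r}\rceil\le p$, and let $H$ be the set of vertices of degree greater than $d$. Then $|H|\le2r/d\le d$.

The pairs of $F$ inside $H$ form a graph of maximum degree at most $d$. We apply (2) to them with the empty set in place of $H$. We apply (2) to the remaining pairs with the set $H$ itself. Lemma A.4(a) permits both applications. As $d\le3\sqrt r$, their sum gives
$$
\sum_{e\in F}\ell_e^2\le A_1+A_2\sqrt r,\qquad A_1=8\rho^2tV,\quad A_2=24\rho^2V\log p. \tag{11}
$$
This inequality holds simultaneously for all $F$.

Order the values as $|\ell_{(1)}|\ge\dots\ge|\ell_{(M)}|$, and let $r_0=\lfloor A_1/\varepsilon^2\rfloor$. By (11), the terms with index at most $r_0$ contribute at most
$$
A_1+A_2\sqrt{A_1}/\varepsilon\le2A_1+A_2^2/\varepsilon^2
$$
to $\sum_e\psi(\ell_e)$. For the other terms, (11) implies $\ell_{(r)}^4\le2A_1^2/r^2+2A_2^2/r$. Since $\sum_{r>r_0}r^{-2}\le2/(r_0+1)$, they contribute at most
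$$
\frac1{\varepsilon^2}\sum_{r_0<r\le M}\ell_{(r)}^4\le4A_1+\frac{2A_2^2(1+\log M)}{\varepsilon^2}.
$$
Thus $\sum_e\psi(\ell_e)\lesssim A_1+A_2^2\log p/\varepsilon^2$. Taking expectations and using (10) proves the lemma. ∎
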